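# When Does a Pairwise Model Memorize Its Sample? (A Transition at Half a Nat per Degree of Freedom)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise models, such as Boltzmann machines, Ising models and Potts models, are standard tools for estimating the distribution of many discrete variables. Maximum likelihood fits them by matching the pair marginals of a sample. When the sample is too small, the likelihood has no maximizer and the fit may simply reproduce the training data.

For Gaussian models this degeneracy ends once the sample covariance is invertible. It is natural to ask whether discrete data obey the same rule.

We prove that, to first order, the answer is decided by entropy. Take $L$ independent variables that are either binary with a common bias or uniform on $s$ symbols. Each has $d=s-1$ degrees of freedom and entropy $H$. If $H\ge d/2$, then $(1+\varepsilon)dL$ observations suffice for the estimate to exist and to have entropy proportional to $L$. If $H<d/2$ and $\varepsilon$ is small, the fit instead concentrates near the training sample. In that case it equals the empirical distribution exactly for up to $dL+dL/\log^2(dL)$ observations. The transition lies at bias $0.1997\ldots$ for bits, and between three and four symbols for uniform data.

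## 1 Introduction

Let $\mathcal A$ be an alphabet of $s\ge2$ symbols, and put $d=s-1$ and $n=dL$. The pairwise model on $\mathcal A^L$ consists of the distributions

$$P_J(x)\propto\exp\sum_{i<l}J_{il}(x_i,x_l).$$

For $s=2$ it is the fully visible Boltzmann machine [1]. Given a sample $X^1,\dots,X^N$, call a distribution *matching* if it has the empirical pair marginals. Let $\hat P$ be the matching distribution of largest entropy. It is classical that every likelihood-maximizing sequence converges to $\hat P$. The maximum likelihood estimate (MLE) exists exactly when some matching distribution is strictly positive [2, 3, 4].

How large must a random sample be for this to happen? Bogdan, Bosy and Skalski [5] found sharp thresholds for the independence model and the saturated model. Skalski and Stroiński [6] studied deterministic samples for the Ising model.

For pairwise models there is an evident obstruction when $N\le n$. Some nonzero sum of one-variable functions then vanishes on the sample, and its square has mean zero under every matching distribution. The same obstruction underlies the projection rule for associative memories [7]. The thresholds of Cover [8], Gardner [9], and Candès and Sur [10] concern linear separability, which here corresponds to predicting one variable from the others. They do not decide whether the joint fit remains degenerate beyond the rank bound $N=n$. That is the question we answer.

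Throughout, the $X^j_i$ are independent with a fixed positive law $\pi$, and **either $s=2$ or $\pi$ is uniform**. Its entropy in nats is $H$. Choose vectors $v_a\in\mathbb R^d$, $a\in\mathcal A$, with mean zero and identity covariance under $\pi$. Orthogonality gives

$$\pi_a(1+v_a\cdot v_b)=\delta_{ab}.\tag{1}$$

Put $v(x)=(v_{x_1},\dots,v_{x_L})\in\mathbb R^n$, let $\Delta=\operatorname{conv}\{v_a\}$, and define

$$K(x,y)=\prod_{i=1}^L\pi_{x_i}(1+v_{x_i}\cdot y_i).\tag{2}$$

By Eq. 1, $K(x,v(x'))$ is the Dirac kernel. For uniform bits this is the Rademacher–Walsh identity proved in [11]. For every $y\in\Delta^L$, the function $K(\cdot,y)$ is a product distribution under which $v(x)$ has mean $y$. Thus $K$ turns a random point of $\Delta^L$ into a random string with the same means and the same covariances between distinct variables.

Section 2 states the theorem and proves seven lemmas. Section 3 deduces the theorem, and Section 4 says what remains open.

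## 2 Main Idea

**Theorem 1.** *Each of the following holds with probability tending to one as $L\to\infty$.*

*(a) Fix $\alpha>\alpha_*:=\max\{1,\,d/H-1\}$ and let $N=\lfloor\alpha n\rfloor$. Then the MLE exists, and $H(\hat P)\ge cL$ for a constant $c>\max\{0,H-d/2\}$.*

*(b) Suppose $H<d/2$. For every $\delta>0$ there is $\varepsilon>0$ such that, if $N\le(1+\varepsilon)n$, every matching distribution puts mass at least $1-\delta$ within Hamming distance $\delta L$ of the sample.*

*(c) Suppose $H<d/2$ and $N\le n+n/\log^2n$. Then the only matching distribution is the empirical one, $N^{-1}\sum_jK(\cdot,v(X^j))$. In particular, the MLE does not exist.*

In (b), the entropy per variable tends to zero with $\delta$. Memorization therefore persists to a fixed multiple $\alpha>1$ of the rank bound **if and only if $H<d/2$**.

The constant comes from a count. When $N\approx n$, the sample covariance defines an ellipsoid passing close to all the observations. It should contain about $e^{LH-n/2}$ other typical strings. If the exponent is negative, the ellipsoid separates the sample from everything else (Lemmas 2 and 3). If it is positive, those strings can be assembled into a matching distribution (Lemmas 4–7). Lemma 1 is needed on both sides.

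**Conventions.** Put $\ell=\log n$. We write $A\lesssim B$ for $|A|\le n^{o(1)}B$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The abbreviation w.h.p. means with probability tending to one. Positive constants $c,C$ do not depend on $L$.

The $n\times N$ matrix $V$ has columns $v(X^j)$, and $U=V/\sqrt N$. Their $d\times N$ row blocks $V_i,U_i$ are independent over $i$. The sample mean is $\bar v$, and $\hat C=UU^T-\bar v\bar v^T$. Let

$$\mathcal T=\Big\{x:\Big|\sum_iv_{x_i}\Big|\le n^{0.8}\Big\}.$$

By Eq. 1, strings in $\mathcal T$ have symbol frequencies $\pi+O(n^{-0.2})$.

We use the standard Berry–Esseen and Lindeberg estimates, and the concentration inequalities of Hoeffding, Bernstein and Talagrand. We also use that a $k\times m$ matrix with independent, centered, uniformly subgaussian columns has norm $O(\sqrt{k+m})$, except with probability $2e^{-k-m}$ [12].

**Lemma 1.** *Let the symbol $x$ have law $\pi$, and let $\zeta$ be any random variable. If $\mathbb E|v_x-\mathbb E[v_x|\zeta]|^2=dw^2$ with $w\ge0$, then $H(x|\zeta)\le Hw$.*

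*Proof:* Put $p_a=\mathbb P(x=a|\zeta)$, and define $\tau_a$ by $\mathbb E[1-p_a\mid x=a]=(1-\pi_a)\tau_a$. Since $\mathbb Ep_a^2\ge\pi_a^2$, we have $\tau_a\le1$. Eq. 1 gives $\sum_a(1-\pi_a)\tau_a=dw^2$.

The function

$$f(u)=\frac{u\log u}{u-1}=\int_0^1\frac{u\,dt}{1+t(u-1)}$$

is increasing and concave on $[1,\infty)$. Also $f(u)/\sqrt u$ is decreasing, since it equals $t/\sinh t$ at $t=\frac12\log u$.

Condition on $x=a$ and reweight by $1-p_a$. Under this law the mean of $1/p_a$ is at most $1/(\pi_a\tau_a)$. Since $-\log p=(1-p)f(1/p)$, Jensen's inequality gives

$$\mathbb E[-\log p_a\mid x=a]\le(1-\pi_a)\tau_a f\Big(\frac1{\pi_a\tau_a}\Big)\le\sqrt{\tau_a}\,\log\frac1{\pi_a}.$$

The final bound is trivial when $\tau_a=0$. Now average over $a$. For $s=2$, both $\tau_a$ equal $w^2$. For uniform $\pi$ their average is $w^2$, and concavity of the square root finishes the proof. ∎

**Lemma 2.** *Suppose $H<d/2$ and $0<\delta<1$. There are $\kappa,\varepsilon>0$ such that the following holds w.h.p. for $n\le N\le(1+\varepsilon)n$. If $x\in\mathcal T$ and $Vy=v(x)$, then $|y|^2>1-\delta\kappa/2$. If also $x$ is farther than $\delta L$ from every observation, then $|y|^2>1+\kappa$.*

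*Proof:* We treat two scenarios together. Let $B\subseteq[N]$.

- In *Scenario 1*, $R=1+\kappa$, and $\mathcal X_B$ consists of the strings of $\mathcal T$ farther than $\delta L$ from every $X^j$ with $j\in B$.
- In *Scenario 2*, $R=1-\delta\kappa/2$ and $\mathcal X_B=\mathcal T$.

We must exclude solutions with $x\in\mathcal X_{[N]}$ and $|y|^2\le R$. Choose a small constant $\eta$ after $\kappa$, set $\varepsilon=\eta$, and write $o_\eta$ for quantities tending to zero with $\eta$. Define

$$\Xi=\int_{|y|^2\le R+5\sqrt\eta}\ \sum_{x\in\mathcal X_{[N]}}\eta^{-n}e^{-|v(x)-Vy|^2/(2\eta^2)}\,dy.$$

*A solution makes $\Xi$ large.* A centered Gaussian vector with inverse covariance $V^TV/\eta^2+(N/\eta)I$ has squared norm at most $2\eta$ with probability at least $1/2$. Integrating around a solution therefore gives

$$\Xi\ge\tfrac12(2\pi/N)^{N/2}\eta^{(N-n)/2}\det(UU^T+\eta I)^{-1/2}.$$

A $k\times k$ matrix with independent isotropic columns has expected squared determinant $k!$. By the Cauchy–Binet formula,

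$$\mathbb E\det(UU^T+\eta I)=\sum_k\binom nk\frac{\eta^kN!}{(N-n+k)!\,N^{n-k}}\le\frac{N!}{N^N}\frac{N^{N-n}}{(N-n)!}e^{2N\sqrt\eta}\le e^{-N+o_\eta n}.$$

By Markov's inequality, w.h.p. the existence of a solution implies

$$\Xi\ge(2\pi e/N)^{N/2}e^{-o_\eta n}.\tag{3}$$

*The integral is small.* Fix a constant $\beta>0$, small in terms of $\eta$. Split the integral according to $B=\{j:|y_j|>\beta\}$. These sets have bounded size, so there are polynomially many. W.h.p., for all of them, the empirical law of $(X_i^j)_{j\in B}$ over $i$ is $\pi^{\otimes B}+o(1)$.

Fix $B$ and condition on columns in $B$ with this property. Put

$$b=|y_B|,\qquad\zeta=\sum_{j\in B}y_jv(X^j),\qquad r=\eta^2+|y_{B^c}|^2.$$

Then $|\zeta|^2=(b^2+o(1))n$. Let $\tilde\zeta$ be the projection of $\zeta$ onto $\Delta^L$. Lindeberg replacement gives

$$\mathbb E\,\eta^{-d}e^{-|v_a-V_iy|^2/(2\eta^2)}\le r^{-d/2}e^{-|v_a-\zeta_i|^2/(2r)}+C_\eta\beta\le(1+\eta)r^{-d/2}e^{-|v_a-\tilde\zeta_i|^2/(2r)}.$$

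These bounds multiply over $i$. In polar coordinates, the integral of $r^{-n/2}$ over $|y|\le2$ is at most $(2\pi e/N)^{N/2}e^{o_\eta n}$. By Markov's inequality, Eq. 3 will fail w.h.p. if we show

$$\log\sum_{x\in\mathcal X_B}e^{-|v(x)-\tilde\zeta|^2/(2r)}\le-cL\tag{4}$$

with $c$ independent of $\eta$.

Draw $x$ with probability proportional to its term in Eq. 4. Write $\mathbb E|v(x)-\tilde\zeta|^2=nD$ and $\mathbb E|v(x)-\mathbb Ev(x)|^2=nw^2$. The left side of Eq. 4 equals $H(x)-nD/(2r)$.

The symbol at a uniformly random position has law $\pi+o(1)$. Apply Lemma 1, conditioning on that position. Continuity and subadditivity of entropy give $H(x)\le L(Hw+o(1))$. Omitting $o(1)$ terms from now on, it remains to show that $Hw-dD/(2r)\le-c$.

Since $|\mathbb Ev(x)|^2=n(1-w^2)$ and $|\tilde\zeta|^2\le nb^2$, we have $D\ge w^2+(\sqrt{1-w^2}-b)_+^2$. Consequently

$$D\ge w(1-b^2),\qquad D\ge(1-b)_+^2.\tag{5}$$

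When $b^2\le1-w^2$, the first inequality follows from $(1-w)+(1+w)b^2\ge2b\sqrt{1-w^2}$. The other cases are immediate.

*Scenario 1.* We claim that there is $c_1=c_1(\delta)>0$, independent of $|B|$, such that $b^2\le1+c_1$ implies $D\ge c_1$. This is a qualitative statement of Friedgut–Kalai–Naor type [13].

Suppose some $x\in\mathcal X_B$ has $|v(x)-\tilde\zeta|^2<c_1n$. Since $|\zeta-\tilde\zeta|^2\le|\zeta|^2-|\tilde\zeta|^2$, we get $|v(x)-\zeta|^2\le C\sqrt{c_1}\,n$ and $b^2=1+O(\sqrt{c_1})$. Hence, for independent symbols $a_j\sim\pi$, the vector $\sum_{j\in B}y_jv_{a_j}$ has mean squared distance $O(\sqrt{c_1})$ from $\{v_a\}$.

Let $c_1\to0$ and order the coefficients by absolute value. Every subsequential limit law has the form $\sum_j\lambda_jv_{a_j}+\sigma Z$, with $Z$ standard Gaussian and $\sum_j\lambda_j^2+\sigma^2=1$. It is supported on only $s$ points, so $\sigma=0$ and a single coefficient is nonzero. That coefficient is $1$: the value $-1$ would require a centrally symmetric simplex, hence uniform bits, for which $H>d/2$. Thus, for small $c_1$, the vector $y_B$ is close to a coordinate vector. Then $x$ is within $\delta L$ of some $X^j$ with $j\in B$, a contradiction.

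For small $\eta$ we have $r+b^2\le1+2\kappa$. Taking $\kappa$ small in terms of $c_1$, Eq. 5 gives

$$Hw-\frac{dD}{2r}\le\frac{2H\kappa-(d/2-H)D}{r}\le-c.$$

*Scenario 2.* For small $\eta$ we have $r+b^2\le1-\delta\kappa/4$. By Eq. 5, $w\le D/r$ and $D$ is bounded below. Hence $Hw-dD/(2r)\le-(d/2-H)D\le-c$. ∎

**Lemma 3.** *Let $N=n+\lfloor n/\ell^2\rfloor$. There is $\delta>0$ such that w.h.p. $V$ has full row rank and its pseudoinverse $V^+$ has the following properties.*

*(i) The projection $P=V^+V$ satisfies $P_{jj}=n/N+O(n^{-1/2})$ for all $j$.*

*(ii) If $x$ is at distance $k\in[1,\delta L]$ from $X^j$, then $f=V^+(v(x)-v(X^j))$ satisfies*

$$|f_j|\le|f|^2/4,\qquad|f|^2\ge c\max\{k,\ell^2\}/n.$$

*Proof:* Let $\Pi$ project onto the orthogonal complement of a prescribed set of columns of $V$, or of a prescribed set of row blocks. Let $M$ be the ambient dimension and $M-k_0$ the number of vectors removed. For a fixed unit vector $u$ and $1\le\theta\le ck_0$, except with probability $Cne^{-\theta}$, the removed vectors are linearly independent and

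$$|\Pi u|^2=(k_0/M)\exp O\big(\sqrt{\theta/k_0}\big).\tag{6}$$

To see this, remove one column or block $A$ at a time, say of width $w$. Let $\Pi'$ be the current projection and $k'$ its rank. Talagrand's inequality gives $A^T\Pi'A=k'(I+O(\sqrt{\theta/k'}))$. The step therefore multiplies $|\Pi'u|^2$ by

$$1-\frac{\chi}{k'}\big(1+O(\sqrt{\theta/k'})\big),\qquad\chi=\frac{|A^T\Pi'u|^2}{|\Pi'u|^2}.$$

Conditionally on the past, $\chi$ is subexponential with mean $w$. Outside the stated probability, every $\chi$ is $O(\theta)$, and the martingale Bernstein inequality gives $\sum(\chi-w)/k'=O(\sqrt{\theta/k_0})$ and $\sum\chi k'^{-3/2}=O(k_0^{-1/2})$. Summing logarithms proves Eq. 6.

Taking all row blocks and $\theta=\ell^2$ proves (i).

Let $P_i$ project onto the common kernel of the row blocks other than $V_i$. The $i$th column block of $V^+$ is $P_iV_i^T(V_iP_iV_i^T)^{-1}$. By Eq. 6, $|P_ie_j|\le C/\ell$. Since $V_i$ is independent of $P_i$, w.h.p. $|V_iP_ie_j|\le C\ell^{-1/2}$ and $V_iP_iV_i^T\succeq(n/2\ell^2)I$ for all $i,j$. Therefore

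$$|f_j|\le Ck\ell^{3/2}/n.\tag{7}$$

Next put $\beta=\max\{\ell^{-2},(k/n)^{0.9}\}$. Partition the columns other than $j$ into groups $T$ of sizes between $2\beta n$ and $4\beta n$. Let $\Pi_T$ remove all columns outside $T\cup\{j\}$. Its rank is $\Theta(\beta n)$. By independence, its product with the columns in $T$ has norm $O(\sqrt{\beta n})$.

Condition on $X^j$. Apply Eq. 6, with $\theta$ a small multiple of $\beta n$, to a constant-size net of the unit sphere in the span of $v(x)$ and $v(X^j)$. It gives $|\Pi_Tu|^2\ge c\beta|u|^2$ throughout that span. For small $\delta$, a union bound covers all $j,k,T$ and all $\binom Lkd^k$ strings $x$.

Take $u=v(x)-(1+f_j)v(X^j)=\sum_{j'\ne j}f_{j'}v(X^{j'})$. Applying $\Pi_T$ gives $|f_T|^2\ge c|u|^2/n$. Also $|u|^2\ge c(k+nf_j^2)$, because $x$ agrees with $X^j$ in at least half of its positions. Summing over $T$,

$$|f|^2\ge\frac c\beta\Big(\frac kn+f_j^2\Big).$$

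This proves the lower bound in (ii). If $\beta=\ell^{-2}$, Eq. 7 gives $|f_j|=o(|f|^2)$. Otherwise $|f|^2\ge c(k/n)^{-0.4}|f_j|\ge4|f_j|$ for small $\delta$. ∎

**A trial distribution.** In Lemmas 4–7, $N=\lfloor\alpha n\rfloor$ with $\alpha>\alpha_*$. We now take $\eta=\exp(-\ell^{0.9})$ and $\lambda=\sqrt{1-\eta^2}$. Let $\phi_\eta$ be the density of $N(0,\eta^2I_d)$, and put

$$\psi_a(z)=\frac{\pi_a\phi_\eta(v_a-\lambda z)}{\phi_1(v_a)}=\frac{\pi_a\phi_\eta(z-\lambda v_a)}{\phi_1(z)},\qquad\psi=\sum_a\psi_a,\quad h=\psi-1,\quad F=\sum_av_a\psi_a.$$

These functions and their derivatives of fixed order are $\lesssim1$. Under $\phi_1$, the function $h$ is orthogonal to polynomials of degree at most two, while $\int F\phi_1=0$ and $\int Fz^T\phi_1=\lambda I$.

Let $\gamma$ be standard Gaussian measure on $\mathbb R^N$. Define $G$ by

$$\|g\|_\infty\le2\ell,\qquad\Big|\sum_j(g_j^2-1)\Big|\le2\ell^5\sqrt N,\qquad\Big|\sum_jg_j^3\Big|\le2\ell^5\sqrt N.$$

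Its complement has negligible measure, even if the thresholds are halved. Put

$$m(g)=\mathbb E\psi(U_1g),\qquad\bar h_i(g)=\frac{\psi(U_ig)}{m(g)}-1,\qquad\bar F_i(g)=\frac{F(U_ig)}{m(g)},$$

and define the random measure

$$\mu(dg,x)=\mathbf 1_G(g)\mathbf 1_{\mathcal T}(x)\prod_{i=1}^L\frac{\psi_{x_i}(U_ig)}{m(g)}\,\gamma(dg).\tag{8}$$

Let $\nu$ be its normalization. We study it by a second moment calculation organized by overlaps, as is done for perceptrons in [14].

Write $\rho$ for the cosine of the angle between two vectors $g,g'$. Call a tuple $g^1,\dots,g^r\in G$ *generic* if $|g^a\cdot g^b|$ and $|\sum_jg^a_jg^b_jg^c_j|$ are at most $\Lambda\sqrt N$ whenever $a\ne b$. Here $\Lambda=\ell^{10}\Lambda_0$, with $\Lambda_0$ as in part (ii) below. For fixed $r$, Hoeffding's inequality shows that the nongeneric tuples in $G^r$ have measure $O(e^{-\Lambda})$.

**Lemma 4.** *(i) For $g\in G$, put $p_k=N^{-k/2}\sum_jg_j^k$. There are bounded coefficients, independent of $g$, such that*

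$$m(g)=1+a_2(p_2-1)^2+a_3p_3+a_4p_4+O(\ell^Cn^{-3/2})=1+O(\ell^C/n).$$

*(ii) If $g,g'\in G$ and $|\rho|\le n^{-0.05}$, then $|\mathbb E\bar h_1(g)\bar h_1(g')|\le\Lambda_0(|\rho|^3+1/n)$, where $1\le\Lambda_0=n^{o(1)}$.*

*(iii) Give weight $3$ to $\bar h_1$ and weight $1$ to each coordinate of $\bar F_1$. If $f_1,\dots,f_r$ are such functions with total weight $w$, then $\mathbb E\prod_af_a(g^a)\lesssim n^{-w/4}$ on generic tuples.*

*(iv) Except with negligible probability, for all distinct $i,l,k$,*

$$\int F(U_ig)\,d\gamma\lesssim n^{-1/2},\qquad\int F(U_ig)F(U_lg)^Td\gamma-\lambda^2U_iU_l^T\lesssim n^{-1},$$

$$\int F(U_ig)F(U_lg)^Th(U_kg)\,d\gamma\lesssim n^{-3/2}.$$

*Proof:* Both $h$ and $F$ are Fourier transforms of measures of total variation $\lesssim1$, with negligible mass outside $|\xi|\le\ell/\eta$. In that range, write the characteristic function of $(U_1g^a)_{a\le r}$ as $e^{-|\xi|^2/2+R(\xi)}$.

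The quadratic coefficients of $R$ are constant multiples of $g^a\cdot g^b/N-\delta_{ab}$. Those of order $k\ge3$ are constant multiples of $N^{-k/2}\sum_jg_j^{a_1}\cdots g_j^{a_k}$, which is $O(\ell^kn^{1-k/2})$. The Taylor remainder of order $k$ is $\lesssim n^{1-k/2}$. We may therefore expand $e^R$ to any fixed order and integrate term by term.

By orthogonality, a monomial contributes zero unless it has degree at least three in the argument of each $h$, and at least one in the argument of each $F$. Every remaining integral is a product of Hermite moments of $h$ and $F$. These are bounded independently of $\eta$.

For $r=1$, the surviving terms larger than $O(\ell^Cn^{-3/2})$ are the three displayed in (i). In particular, $\bar h_1=(h-(m-1))/m$ with $m-1\lesssim1/n$, so it suffices to prove (ii) and (iii) for $h$ and $F$.

In (ii), coefficients of order $k$ are $\lesssim(|\rho|^{1/2}+n^{-1/6})^k$, and surviving monomials have degree at least six. In (iii), coefficients of order $k$ are $\lesssim n^{-k/4}$, and surviving monomials have degree at least $w$.

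For (iv), Hoeffding's inequality gives $U_iU_l^T-\delta_{il}I=O(\ell/\sqrt n)$. Apply the same expansion to the Gaussian vector $(U_ig,U_lg,U_kg)$. Now $R$ is quadratic, so the first surviving degrees are two, two and six. In the second integral, the term of degree two is $\lambda^2U_iU_l^T$. ∎

**Lemma 5.** *The expected $\mu\otimes\mu$ mass of nongeneric pairs is negligible. So is that of $\{|v(x)\cdot v(x')|>n^{0.55}\}$. Moreover,*

$$\mathbb E(\mu\otimes\mu)(x=x')\le e^{-c_0L+o(L)}\quad\text{for some }c_0>\max\{0,H-d/2\}.$$

*Proof:* Under $\gamma\otimes\gamma$, the density of $\rho$ is at most $C\sqrt N(1-\rho^2)^{(N-3)/2}$. Put $\varrho=\lambda^2\rho$. For $g,g'\in G$, Lindeberg replacement and a Gaussian integral give

$$\mathbb E\psi_a(U_1g)\psi_b(U_1g')=\frac{\pi_a\pi_b}{(1-\varrho^2)^{d/2}}\exp\frac{2\varrho\,v_a\cdot v_b-\varrho^2(|v_a|^2+|v_b|^2)}{2(1-\varrho^2)}+O(n^{-0.49}).\tag{9}$$

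The exponential is bounded above by a constant. Also $m^{-L}\le e^{\ell^C}$ on $G$.

*Scenario 1: $1-\rho^2\le\ell^{-1/2}$.* The expected mass is at most $C^n\ell^{-(N-n-3)/4}$, which is smaller than every exponential in $n$.

*Scenario 2: $1-\rho^2>\ell^{-1/2}$ and $|\rho|>n^{-0.05}$.* The main term of Eq. 9 is at least $n^{-o(1)}$, so its error is a factor $1+O(n^{-0.48})$.

Group the pairs $x,x'\in\mathcal T$ by their joint frequencies. These lie within $O(n^{-0.2})$ of a coupling of $\pi$ with itself. Let $I$ be the mutual information of this coupling, and write $\mathbb E\,v_a\cdot v_b=d\vartheta$. Up to a factor $\exp(n^{0.8+o(1)})$, the group contributes at most the integral over $\rho$ of $e^{L\Phi}$, where

$$\Phi=-I+d\,\frac{\vartheta\varrho-\varrho^2}{1-\varrho^2}+\frac{d(\alpha-1)}2\log(1-\rho^2).\tag{10}$$

Predicting $v_a$ by $\vartheta v_b$ has mean squared error $d(1-\vartheta^2)$. Lemma 1 therefore gives $I\ge dh_0(1-\sqrt{1-\vartheta^2})$, where $h_0=\min\{H/d,1/2\}$. Put $u=\varrho^2/(1-\varrho^2)$. By Cauchy–Schwarz, the first two terms of Eq. 10, divided by $d$, sum to at most

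$$\sqrt{h_0^2+u+u^2}-h_0-u\le\frac{(1-2h_0)u}{2(h_0+u)}\le\frac{\alpha_*-1}2\log(1+u).$$

Since $\log(1+u)\le-\log(1-\rho^2)$, we obtain

$$\Phi\le-d(\alpha-\alpha_*)\rho^2/2.\tag{11}$$

The expected mass in this scenario is thus at most $e^{-cn^{0.9}}$.

*Scenario 3: $|\rho|\le n^{-0.05}$.* Drop the restriction to $\mathcal T$. By Lemma 4(ii), the expected density of $(g,g')$ is at most $\exp(\Lambda_0+o(n\rho^2))$. By Cauchy–Schwarz, nongeneric pairs contribute $O(e^{\Lambda_0-\Lambda/2})$, which is negligible.

Now fix a generic pair, again dropping the restriction to $\mathcal T$. The expected measure on $(x,x')$ is a product over positions, with total mass $1+o(1)$. After normalization, Lemma 4(iii) gives $\mathbb Ev_{x_i}\lesssim n^{-1/4}$ and $\mathbb Ev_{x_i}\cdot v_{x_i'}\lesssim n^{-1/2}$. Hoeffding's inequality proves the second assertion. It also shows that the restriction to $\mathcal T$ removes only negligible expected mass, both for a generic pair and for a single $g\in G$. This remains true with the threshold of $\mathcal T$ halved.

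Finally, Eqs. 10 and 11 hold everywhere outside Scenario 1. For $x=x'$ we have $I=H$ and $\vartheta=1$. The last assertion therefore holds with

$$c_0=H-\max_{0\le\varrho<1}\Big[\frac{d\varrho}{1+\varrho}+\frac{d(\alpha-1)}2\log(1-\varrho^2)\Big].$$

The maximum is below $d/2$. It is also below $H$, by the inequality leading to Eq. 11 when $\varrho>0$, and trivially when $\varrho=0$. ∎

**Lemma 6.** *W.h.p. $\mu$ has total mass $1+O(n^{-0.24})$, and the following hold under $\nu$.*

*(i) $\mathbb E_\nu v_{x_i}=O(n^{-0.49})$ and $\operatorname{Cov}_\nu(v_{x_i},v_{x_l})=\theta_0\hat C_{il}+O(n^{-0.98})$ for all $i\ne l$, where $\theta_0=1+O(\eta^2)$.*

*(ii) Uniformly over unit vectors $w$, the probability $\nu(|w\cdot v(x)|>n^{0.3})$ is negligible.*

*(iii) The entropy of $x$ is at least $c_0L-o(L)$.*

*Proof:* For $T\subseteq[L]$ with $|T|\le2$, let $M_T=\int\bigotimes_{i\in T}v_{x_i}\,d\mu$. We argue entrywise and use Hoeffding's decomposition [15]. Without the restriction to $\mathcal T$, the moment $M_T$ would equal $\sum_kM_T^{(k)}$, where

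$$M_T^{(k)}=\int_G\bigotimes_{i\in T}\bar F_i\sum_{\substack{S\cap T=\emptyset\\|S|=k}}\ \prod_{l\in S}\bar h_l\ d\gamma.$$

*The remainder.* Write the second moment of $M_T-\sum_{k<20}M_T^{(k)}$ as an integral over $(g,g')$. Nongeneric pairs contribute negligibly. This follows from Lemma 5, because the subtracted integrands are polynomially bounded and the expected density of $g$ is at most one.

On generic pairs we may drop the restriction to $\mathcal T$ at negligible cost. Since $\mathbb E\bar h_l=0$, what remains is at most

$$C\sum_{k\ge20}\binom Lk\big|\mathbb E\bar h_1(g)\bar h_1(g')\big|^k\lesssim n^{-10}.$$

Hence w.h.p. all the remainders are at most $1/n$.

*Fixed orders.* Expand $\mathbb E(M_T^{(k)})^r$ for a fixed even $r$. Nongeneric tuples again contribute negligibly. In a nonzero term, each index outside $T$ that occurs must occur at least twice. There are $O(n^{rk/2})$ such terms, and each is $\lesssim n^{-r(|T|+3k)/4}$ by Lemma 4(iii). As $r$ is arbitrary, except with negligible probability,

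$$|M_T^{(k)}|\le n^{-(|T|+k)/4+0.01}.\tag{12}$$

*Two improvements.* For $k=0$, Lemma 4(i) and (iv) give

$$M_\emptyset^{(0)}=\gamma(G),\qquad M_{\{i\}}^{(0)}\lesssim n^{-1/2},\qquad M_{\{i,l\}}^{(0)}-\lambda^2U_iU_l^T\lesssim n^{-1}.$$

For $T=\{i,l\}$ and $k=1$, consider the summand with $S=\{i'\}$. Write $m^{-2}\bar h_{i'}=h(U_{i'}g)+e(g)$, where $e\lesssim1/n$ is independent of $U_i,U_l$. The first part contributes $\lesssim n^{-3/2}$ by Lemma 4(iv). The second has $r$th moment $\lesssim n^{-3r/2}$ by Lemma 4(iii).

Each summand is thus $O(n^{-1.49})$ except with negligible probability. Given $U_i,U_l$, the summands are independent, centered and polynomially bounded. Truncation and Hoeffding's inequality give $M^{(1)}_{\{i,l\}}=O(n^{-0.98})$.

Together with Eq. 12 and $\bar v_i=O(\ell/\sqrt n)$, these estimates prove the claim about total mass. They also prove (i), with $\theta_0=\lambda^2/M_\emptyset$.

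For (ii), let $A=\{w\cdot v(x)>n^{0.3}\}$. Lemma 5 and Markov's inequality give, simultaneously for all $w$,

$$n^{0.6}\nu(A)^2\le|\mathbb E_\nu v(x)\mathbf 1_A|^2\le n^{0.55}\nu(A)^2+\text{negligible}.$$

For (iii), entropy is at least minus the logarithm of the collision probability, which Lemma 5 bounds. ∎

Lemma 6 matches the moments only approximately. To make room for an exact correction, we construct a displacement that points into $\Delta^L$ and is uncorrelated with the other variables. The moment bound below uses Chatterjee's exchangeable-pair argument [16].

**Lemma 7.** *W.h.p. $cI\preceq\hat C\preceq UU^T\preceq CI$, and there are uniformly bounded functions $b_i(g,x)\in\mathbb R^d$ with the following properties.*

*(i) $\mathbb E_\nu b_i=0$, and $\mathbb E_\nu b_iv_{x_l}^T=0$ for $l\ne i$.*

*(ii) For each fixed $k$ and all unit $w$, we have $\|w\cdot b\|_{L^k(\nu)}\le C_k\ell^C$.*

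*(iii) Outside a set of negligible $\nu$ measure, $b_i=\sum_aq_i(a)v_a-v_{x_i}+O(n^{-0.4})$. Here $q_i$ is a probability vector with entries at least $2e^{-\ell^{0.7}}$.*

*Proof:* The upper spectral bound is the subgaussian norm bound. The lower bound follows the method of [17]. For unit $w$,

$$w^T\hat Cw=\min_{|u|\le C}N^{-1}\sum_j(w\cdot v(X^j)-u)^2.$$

For small fixed $\delta$, Bernstein's inequality and a net show that this is at least $1/4$ whenever $w$ is within $\delta$ of a vector supported on $\delta L$ blocks. For any other $w$, condition on its $\delta L$ largest blocks and apply Berry–Esseen to the rest. For fixed $t>0$ this gives $\mathbb E\exp(-(w\cdot v(X^1)-u)^2/t^2)\le C_\delta t$. The displayed average is therefore below $t^2$ with probability at most $(eC_\delta t)^N$. A net of $(C/t)^{n+1}$ pairs $(w,u)$ finishes the argument for small $t$, because $\alpha>1$.

Put $D=\lambda^{-1}U^T(UU^T)^{-1}$, with column blocks $D_i$. Then $\|D\|\le C$. Define

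$$\sigma_{ia}(g,x)=\big(g+D_i(v_a-v_{x_i}),\ x\text{ with }x_i\text{ replaced by }a\big).$$

This move preserves every residual $v_{x_l}-\lambda U_lg$. Write the Lebesgue density of $\mu$ as $Wp$, where $W=\mathbf 1_G\mathbf 1_{\mathcal T}m^{-L}$. Let $q_i(a)$ be the probability vector proportional to $p\circ\sigma_{ia}$. With $\xi_i=D_i^Tg$,

$$q_i(a)\propto\frac{\pi_a}{\phi_1(v_a)}\exp\Big(-\xi_i\cdot(v_a-v_{x_i})-\tfrac12|D_i(v_a-v_{x_i})|^2\Big).\tag{13}$$

With $P_i$ defined as in Lemma 3, $D_i^T$ is a bounded $d\times d$ matrix times $U_iP_i$. In the expected measure $\mathbb E\mu$, given $g$ and the other blocks, $U_i$ has density $\lesssim1$ relative to its original law. Subgaussian tails and Markov's inequality therefore show that w.h.p., outside negligible $\nu$ measure,

$$|\xi_i|\le\ell^{0.6},\qquad|D_i^T(g_j^2)_{j\le N}|\le\ell^3\qquad\text{for all }i.$$

We may also assume the halved thresholds for $G$ and $\mathcal T$. Eq. 13 now gives the lower bound on $q_i(a)$.

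At such a point, a move changes $\sum g_j^2$ and $\sum g_j^3$ by $O(\ell^C)$, and $\sum g_j^4$ by $O(\ell^C\sqrt n)$. It stays in $G\times\mathcal T$, and Lemma 4(i) gives

$$\big|\log(W\circ\sigma_{ia}/W)\big|\le\ell^Cn^{-1/2}.\tag{14}$$

Let $I_{ia}$ indicate that $W$ and $W\circ\sigma_{ia}$ are both positive and that Eq. 14 holds. Define

$$b_i=\sum_aI_{ia}\,q_i(a)(v_a-v_{x_i})\frac{1+W\circ\sigma_{ia}/W}{2},\qquad b_i^0=\sum_aq_i(a)(v_a-v_{x_i}).$$

Outside negligible measure, $b_i-b_i^0=O(\ell^Cn^{-1/2})$. This proves (iii).

The involution $(g,x,a)\mapsto(\sigma_{ia}(g,x),x_i)$ preserves Lebesgue measure, $I_{ia}$ and $p\,q_i(a)$. It reverses the sign of $v_a-v_{x_i}$. Hence, for every bounded $f$,

$$\mathbb E_\nu[b_if]=\tfrac12\mathbb E_\nu\sum_aI_{ia}\,q_i(a)(v_a-v_{x_i})(f-f\circ\sigma_{ia}).\tag{15}$$

This proves (i).

For (ii), take $f=w\cdot b^0$ and $J=D^TD$. For $l\ne i$, the move $\sigma_{ia}$ changes $\xi_l$ by $J_{li}(v_a-v_{x_i})$. By Eq. 13, $b_l^0$ has bounded first and second derivatives in $\xi_l$. Writing $B_l$ for the first derivative,

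$$|f-f\circ\sigma_{ia}|\le C|w_i|+C\Big|\sum_lJ_{il}B_l^Tw_l\Big|+C\sum_l\|J_{il}\|^2|w_l|.$$

As a vector indexed by $i$, the right side has bounded Euclidean norm, since $\|J\|\le C$. For even $k$, apply Eq. 15 to $f^{k-1}$ and sum against $w$. Using $|w\cdot(b-b^0)|\le\ell^C$ outside negligible measure, we get

$$\mathbb E_\nu f^k\le\ell^C\,\mathbb E_\nu|f|^{k-1}+C_k\,\mathbb E_\nu(1+|f|)^{k-2}.$$

Hölder's inequality proves (ii). ∎

## 3 Proof of Theorem 1

**Part (a).** Fix a sample satisfying Lemmas 6 and 7. We inflate the covariance of $\nu$, remove its errors, and round with the kernel of Eq. 2.

*Inflation.* Put $\tau=e^{-\ell^{0.8}}$ and $t=\tau e^{-\ell^{0.7}}$. Under $\nu$, let

$$Y=(1+t)v(x)+\tau b.$$

By Eq. 1 and Lemma 7(iii), outside negligible probability,

$$\pi_a(1+v_a\cdot Y_i)=(1+t-\tau)\delta_{a,x_i}+\tau q_i(a)-t\pi_a+O(n^{-0.4})\ge t/2.\tag{16}$$

So each $Y_i$ lies inside $\Delta$ with margin $ct=n^{-o(1)}$.

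Let $\theta=(1+t)^2\theta_0$. Since $\eta^2=o(t)$, we have $\theta=1+(2+o(1))t$. Lemmas 6(i) and 7(i) give $\operatorname{Cov}Y=\Sigma+E$, where $E$ is symmetric with zero diagonal blocks and entries $O(n^{-0.98})$, and

$$\Sigma_{il}=\theta\hat C_{il}+\tau^2\operatorname{Cov}(b)_{il}\qquad(i\ne l).$$

The diagonal blocks of both $\Sigma$ and $\hat C$ are $I+o(1)$. By Lemma 7, $\Sigma\succeq cI$.

*Correction.* Write $E=E_+-E_-$ for the spectral decomposition into positive and negative parts. Since $E_\pm^2\preceq E^2$, the rows of $E_\pm$ have Euclidean norm $O(n^{-0.48})$. Put $A=\Sigma+E_+$. Take independent centered Gaussian vectors $Z_1,Z_2$ with covariances $E_-$ and $E_+-E_+A^{-1}E_+\succeq0$. Then

$$Y'=\bar v+(I-E_+A^{-1})(Y-\mathbb EY+Z_1)+Z_2$$

has mean $\bar v$ and covariance exactly $\Sigma$.

The rows of $E_+A^{-1}$ have norm $O(n^{-0.48})$, and the coordinates of $Z_1,Z_2$ have variance $O(n^{-0.48})$. Lemmas 6(ii) and 7(ii), with Gaussian tails, give $\|Y'-Y\|_\infty\le n^{-0.1}$ outside negligible probability. By Eq. 16, $Y'$ retains a margin of order $t$.

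*Using the slack.* Let $B$ be symmetric with $\|B\|\le\ell^{-2}$. Let $Y''$ equal $Y'$ with probability $1/\theta$, and otherwise draw it from $N(\bar v,\ell^{-2}I+B)$. It lies in $\Delta^L$ outside negligible probability, even after a translation of norm at most $n^{-1}$. Its off-diagonal covariance blocks are those of

$$\hat C+\theta^{-1}\tau^2\operatorname{Cov}(b)+(1-\theta^{-1})B.$$

By Lemma 7(ii), $\tau^2\|\operatorname{Cov}b\|=o(t\ell^{-2})$. Choosing $B$ and the translation, we can thus give $Y''$ any vector of first and off-diagonal second moments within distance $n^{-3}$ of the empirical one.

*Rounding.* Replace $Y''$ by zero when it leaves $\Delta^L$, and draw $x''$ from $K(\cdot,Y'')$. The moments change negligibly. Each $x_i''$ equals $x_i$ with probability $1-o(1)$. Fano's inequality and Lemma 6(iii) give $H(x'')\ge c_0L-o(L)$.

Fix $c$ strictly between $\max\{0,H-d/2\}$ and $c_0$. The moment vectors of distributions with entropy at least $cL$ form a convex set. We have shown that it comes within negligible distance of every point of a ball of radius $n^{-3}$ about the empirical vector. By separation, it contains that vector in its interior.

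These moments determine the pair marginals, so $H(\hat P)\ge cL$. An interior point is also realized by a mixture that gives positive weight to $\pi^{\otimes L}$. Hence a strictly positive matching distribution exists, and so does the MLE.

**Part (b).** The case $N<n$ follows from (c), so assume $N\ge n$ and apply Lemma 2. Under any matching distribution, $\mathbb Ev(x)v(x)^T=VV^T/N$. Thus $v(x)$ lies in the range of $V$ almost surely, and

$$\mathbb E|V^+v(x)|^2=\operatorname{rank}(V)/N\le1.$$

W.h.p. every observation satisfies $|\sum_iv_{X_i^j}|\le\ell\sqrt n$. Every matching distribution then has $\mathbb E|\sum_iv_{x_i}|^2\le\ell^2n$, and so gives $\mathcal T$ mass $1-o(1)$.

Let $p$ be its mass farther than $\delta L$ from the sample. Lemma 2 gives $1\ge1-\delta\kappa/2+\kappa p-o(1)$. Hence $p\le\delta$.

**Part (c).** First let $N=n+\lfloor n/\ell^2\rfloor$. Take $\delta$ from Lemma 3 and $\kappa$ from Lemma 2. With $y=V^+v(x)$, define

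$$Q(x)=|y|^2-\frac nN+4n^{-1.6}\Big|\sum_iv_{x_i}\Big|^2+\sum_ju_jy_j^2.$$

At $X^j$ we have $y=Pe_j$, and the first three terms sum to $O(n^{-1/2})$. The matrix $(P_{jk}^2)$ has diagonal entries $1-o(1)$ and off-diagonal row sums $P_{jj}-P_{jj}^2=o(1)$. It is therefore invertible, and we can choose $\|u\|_\infty=O(n^{-1/2})$ so that $Q$ vanishes on the sample. We show that $Q$ is positive everywhere else.

*Scenario 1: $x\notin\mathcal T$.* The third term exceeds four, so $Q(x)>0$.

*Scenario 2: $x\in\mathcal T$ is farther than $\delta L$ from the sample.* Lemma 2 gives $Q(x)\ge(1-o(1))(1+\kappa)-1>0$.

*Scenario 3: $x$ is at distance $k\in[1,\delta L]$ from some $X^j$.* With $f$ as in Lemma 3, subtracting $Q(X^j)=0$ gives

$$Q(x)\ge|f|^2+2f_j-Ck\ell n^{-1.1}-Cn^{-1/2}(|f|+|f|^2)\ge(\tfrac12-o(1))|f|^2>0.$$

The function $Q$ is quadratic in $v(x)$, so it has mean zero under every matching distribution. Every such distribution is therefore supported on the sample. Its weights are determined by the means of the $y_j^2$, because $(P_{jk}^2)$ is invertible. It is thus the empirical distribution.

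A smaller sample can be extended to one of this size. A second matching distribution for the smaller sample, mixed with the added observations, would be a second matching distribution for the larger one. This proves (c), and with it Theorem 1. ∎

## 4 Conclusion

For the data considered here, the Gaussian rule describes the end of memorization to first order precisely when each degree of freedom carries at least half a nat. This covers bits with bias between $p_*=0.1997\ldots$ and $1-p_*$, and uniform three-symbol data. The rule fails for sparser bits and for every uniform alphabet of four or more symbols. There the pair marginals can determine the entire training sample although its covariance is invertible. Theorem 1(a) still guarantees a nondegenerate fit from $1.17\,n$ observations for four symbols, and from $5.57\,n$ for twenty-one.

Two questions remain open when $H<d/2$. We have not located the exact end of memorization within the interval $1<\alpha\le d/H-1$. Also, we prove nonexistence of the MLE only up to $n+n/\log^2n$ observations. For a linear excess we prove concentration near the sample, which does not by itself exclude existence.
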